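\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{col}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\sgn}{\operatorname{sign}}

\title{The Worst-Case Bias of Wasserstein Distributionally Robust Regression:
A Threshold at the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a Wasserstein {\em Distributionally Robust Optimization (DRO)}
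regression estimator can be moved by perturbing the data within a Wasserstein ball of
radius $\delta$. For the absolute residual formulation of Chen and Paschalidis we give an
exact formula for the least transportation cost that turns a prescribed plane into an
optimal solution. It holds for every norm, every DRO radius and every integrable
distribution. We then treat the formulation that pairs the $\ell_p$-loss with the
order-$p$ Wasserstein metric. In a linear model its worst-case bias is of order
$\delta^{p^2/(p+1)}$ when $p$ is below the golden ratio $\varphi=(1+\sqrt5)/2$, of order
$\delta(\log(1/\delta))^{1/\varphi^2}$ when $p=\varphi$, and of order $\delta$ when
$p>\varphi$. The best possible order is $\delta$, so the estimator is rate-optimal against
its own ambiguity set exactly when $p>\varphi$. Unless the true coefficient minimizes the
regularizer, no choice of the DRO radius improves these rates, even with hindsight. We
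obtain the exact constants and the limiting shape of the set of reachable solutions, for
populations and for samples, and for perturbations of every order $q\ge p$. This also
calibrates the associated confidence regions.
\end{abstract}

\section{Introduction}\label{s1}

Let a response $y\in\R$ depend on a predictor $x\in\R^d$ through
\[
y=x'\beta^*+e,
\]
where $e$ is noise and $\beta^*$ is to be estimated from possibly corrupted samples
$(x_i,y_i)$, $i=1,\ldots,N$. \citet{CP} proposed to minimize the largest expected absolute
residual over an order-$1$ Wasserstein ball of radius $\epsilon$ around the empirical
distribution. This {\em Distributionally Robust Optimization (DRO)} problem is a
regularized {\em Least Absolute Deviation (LAD)} problem, namely the case $p=1$ of
\begin{equation}\label{intro}
\inf_\beta\ \Bigl(\frac1N\sum_{i=1}^N|y_i-x_i'\beta|^p\Bigr)^{1/p}
+\epsilon\|(-\beta,1)\|_* .
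\end{equation}
They match the order of the metric to the growth rate of the loss, and they argue, by
comparing upper bounds, that the $\ell_1$-loss gives a smaller estimation bias than other
losses. Applied to the $\ell_p$-loss, the same matching gives the order-$p$ metric and
formulation (\ref{intro}).

Each member of this family is designed with a specific adversary in mind, one who moves the
data within a Wasserstein ball. We ask what estimation bias results when that adversary
really acts on the training data, and how the answer depends on the loss. The DRO objective
does not answer this. It records how much the adversary can raise the loss of a fixed plane,
whereas the bias measures how far the adversary can move the minimizer.

Estimation under Wasserstein contamination has been studied by \citet{ZJS} and \citet{LL},
who construct minimum distance estimators, and by \citet{CD}, who prove that least squares
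is minimax for prediction when responses are perturbed. The closest work is that of
\citet{NK}. For the squared loss and the Euclidean order-$2$ metric they compute the local
minimax constant and show that DRO attains the optimal rate as the perturbation vanishes.
The failures of DRO that they exhibit are dimension-dependent factors, and require vector
responses. We show that for losses near the absolute loss DRO misses the optimal
{\em exponent}, already with one predictor and one response. For quantile losses, \citet{ZMW}
give reformulations and out-of-sample guarantees, which concern the loss rather than the
displacement of the minimizer.

A second line of work studies the set of all coefficients that are optimal for some
distribution in the ball. \citet{BKM} and \citet{BMS} use this set as a confidence region,
with a radius of order $N^{-1/2}$ for smooth estimating equations. First-order expansions of
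smooth DRO problems are given by \citet{BDOW}. For a discontinuous estimating equation
arising in fairness testing, and an order-$1$ cost, \citet{SMBN} found that only samples near
the discontinuity are moved and that the radius is of order $1/N$; see also the discussion
in \citet{LBGN}. Their mechanism is the one at work in our case $p=q=1$. The sensitivity of
the median to small shifts goes back to \citet{Hampel} and is revisited by \citet{GJS}.
To our knowledge, neither the exact formula below nor the transition between the smooth
and the discontinuous behavior has been obtained before. We make three contributions.
\begin{enumerate}
\item For the absolute loss and the order-$1$ metric we compute exactly the cost of
making any given $\beta$ optimal. Without the regularizer, it is a normalized excess loss
(Theorem~\ref{exact}).
\item For the $\ell_p$-loss and perturbations of order $q\ge p$ we find the size and the
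limiting shape of the set of reachable solutions (Theorem~\ref{main}). The rate changes on
the curve $p=1+1/q$, which meets the diagonal $p=q$ at the golden ratio.
\item We show that tuning $\epsilon$ cannot improve the rate, that the worst case is
realized by relocating sample points, and that below the threshold the confidence radius is
of order $N^{-(q+1)/(2pq)}$ (Corollaries~\ref{radius}, \ref{data} and~\ref{conf}).
\end{enumerate}

Section~\ref{s2} sets up the problem and solves it for the absolute loss. Section~\ref{s3}
contains the limit theorem and its consequences, Section~\ref{s4} evaluates the constants in
examples, and Section~\ref{s5} concludes. Proofs are collected in Appendix~\ref{A}.

\textbf{Notational conventions:} A prime denotes transposition. We write $z=(x,y)$,
$\tb=(-\beta,1)$, and $\bar v=(v,0)$ for $v\in\R^d$. The norm $\|\cdot\|$ on $\R^{d+1}$ is
arbitrary, $\|\cdot\|_*$ is its dual, and $W_q$ is the order-$q$ Wasserstein metric that it
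induces. We set $\bar q=q/(q-1)$. The support function of a set $\mathcal X$ is
$\sigma_{\mathcal X}(v)=\sup_{u\in\mathcal X}v'u$. For a convex function $\kappa$,
$\partial\kappa$ is the subdifferential and $D\kappa(\beta;v)$ the directional derivative.
The constant $C$ may change from line to line and never depends on $N$ or $\delta$.
Probabilities are outer probabilities where necessary.

\section{Problem Statement and an Exact Formula for the Absolute Loss}\label{s2}

Fix $1\le p\le q<\infty$. For a distribution $\Q$ on $\R^{d+1}$ with a finite $p$-th moment,
let
\[
L_\Q(\beta)=\bigl(\E^\Q|y-x'\beta|^p\bigr)^{1/p},\qquad \kappa(\beta)=\|\tb\|_* .
\]
The worst-case loss over an order-$p$ ball is
\begin{equation}\label{dro}
\sup_{W_p(\Q_1,\Q)\le\epsilon}L_{\Q_1}(\beta)=L_\Q(\beta)+\epsilon\kappa(\beta);
\end{equation}
see \citet{EK} and \citet{CP} for $p=1$, and \citet{WLM} for general $p$. Let
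$\cS(\Q,\epsilon)$ be the set of minimizers of (\ref{dro}) over $\beta\in\R^d$. It is
nonempty: the objective is coercive if $\epsilon>0$, and if $\epsilon=0$ the problem is best
approximation from a finite-dimensional subspace of $L^p(\Q)$.

An adversary with budget $\delta$ replaces the clean distribution $\PP_0$ by some $\Q$ with
$W_q(\Q,\PP_0)\le\delta$, and the learner solves the DRO problem centered at $\Q$. The
possible outputs form the {\em reachable set}
\[
\cA(\PP_0,\delta,\epsilon)=\bigcup_{W_q(\Q,\PP_0)\le\delta}\cS(\Q,\epsilon).
\]
The situation for which the estimator is designed is $q=p$ and $\epsilon=\delta$. When
$\PP_0$ is empirical and $\epsilon=0$, the reachable set is the confidence region of
\citet{BKM}.

For the formulation of \citet{CP} the reachable set can be found without a statistical model.

\begin{theorem}\label{exact}
Let $p=q=1$, let $\PP_0$ have a finite first moment, and write $L=L_{\PP_0}$. For
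$\epsilon\ge0$ and $\beta\in\R^d$ define
$R_\epsilon(\beta)=\inf\{W_1(\Q,\PP_0):\beta\in\cS(\Q,\epsilon)\}$. Then
\begin{equation}\label{Reps}
R_\epsilon(\beta)=\sup_{b\in\R^d,\ 0\le\theta\le1}
\frac{\theta L(\beta)-L(b)-\epsilon D\kappa(\beta;b-\beta)}
{\max\{\|\tilde b+\theta\tb\|_*,\ \|\tilde b-\theta\tb\|_*\}} .
\end{equation}
In particular,
\begin{equation}\label{R0}
R_0(\beta)=\sup_{b\in\R^d}
\frac{L(\beta)-L(b)}{\max\{\|\tilde b+\tb\|_*,\ \|\tilde b-\tb\|_*\}} .
\end{equation}
\end{theorem}

Thus $\cA(\PP_0,\delta,\epsilon)$ lies between $\{R_\epsilon<\delta\}$ and
$\{R_\epsilon\le\delta\}$. Each competitor $b$ gives a lower bound on the cost, because the
adversary must erase the advantage of $b$ over $\beta$. Formula (\ref{R0}) says that the
largest of these pairwise bounds suffices to defeat all competitors at once. An excess loss
is typically quadratic in the displacement, so a budget $\delta$ should move the solution by
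about $\sqrt\delta$. The next section makes this precise for all $p$ and $q$.

\section{Performance Guarantees}\label{s3}

We first describe the reachable set (Section~\ref{shape}), then compare its size with the
best possible (Section~\ref{optimal}), and finally draw two consequences for samples
(Section~\ref{samples}). The following assumptions on the clean distribution $\PP$ are in
force throughout, and the dimension $d$ is fixed.

\begin{ass}\label{a1}
$y=x'\beta^*+e$ with $e$ independent of $x$. All moments of $x$ and $e$ are finite, and
$\Sigma=\E[xx']$ is positive definite.
\end{ass}
\begin{ass}\label{a2}
The noise has a bounded symmetric density $f$ that is continuous at $0$, and $f(0)>0$.
\end{ass}

\subsection{Size and Shape of the Reachable Set}\label{shape}

Let $\psi(r)=|r|^{p-1}\sgn(r)$. Without regularization, the estimator sets the {\em score}
$\E^\Q[x\psi(y-x'\beta)]$ to zero. A heuristic comparison of two attacks suggests the
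answer. Moving every point by $\delta$ changes the score by about $\delta$. Alternatively,
the adversary can move only the points with residuals in $[-a,a]$, each by about $a$. This
costs $\delta^q\approx a^{q+1}$ and changes the score by about
$a^p\approx\delta^{pq/(q+1)}$. The second attack is stronger when $pq<q+1$. Accordingly,
define
\begin{equation}\label{rate}
\Phi(\delta)=
\begin{cases}
\delta^{pq/(q+1)}, & p<1+1/q,\\
\delta\,(\log(1/\delta))^{1-1/q}, & p=1+1/q,\\
\delta, & p>1+1/q.
\end{cases}
\end{equation}

We next define the constants. When $p\le1+1/q$, let
\[
k=\frac{q+1}{q-p+1},\qquad G(u)=\sup_{s\in\R}\{\psi(u+s)-\psi(u)-|s|^q\},
\]
and put $I=\int_\R G(u)\,du$ if $p<1+1/q$, and $I=2(q-1)q^{1-2k}/(q+1)$ if $p=1+1/q$.
We will see that $0<I<\infty$. Let $\cC\subset\R^d$ be the convex body with support function
\begin{equation}\label{body}
\sigma_\cC(v)=
\begin{cases}
k(k-1)^{\frac1k-1}\,\kappa(\beta^*)^{\frac{pq}{q+1}}
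\bigl(f(0)\,I\,\E|v'x|^k\bigr)^{1/k}, & p\le1+1/q,\\[6pt]
\Bigl(\E\bigl\|\psi(e)\bar v+(p-1)|e|^{p-2}(v'x)\tb^*\bigr\|_*^{\bar q}\Bigr)^{1/\bar q},
& p>1+1/q.
\end{cases}
\end{equation}
Both expressions are norms in $v$, so $\cC$ is symmetric with $0$ in its interior. Set
\[
H=\begin{cases}2f(0)\Sigma,&p=1,\\ (p-1)\E[|e|^{p-2}]\,\Sigma,&p>1,\end{cases}
\qquad \cK=H^{-1}\cC,\qquad L_*=(\E|e|^p)^{1/p}.
\]

To treat samples and the population together, let $\PP_N$ be the empirical distribution of
$N$ independent draws from $\PP$, and let $\PP_\infty=\PP$. Write $\E_N$ for expectation
under $\PP_N$ and $S_N=\E_N[x\psi(e)]$, so that $S_\infty=0$. Limits are taken along any
deterministic sequence $(N,\delta,\epsilon)$ with
\begin{equation}\label{regime}
\delta\to0,\qquad \liminf\sqrt N\,t>0,\qquad\text{where } t=\Phi(\delta).
\end{equation}
The choice $N=\infty$ is allowed and gives deterministic statements.

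\begin{theorem}\label{main}
Under Assumptions~\ref{a1} and~\ref{a2} and condition (\ref{regime}), the following hold.
\begin{enumerate}
\item[(a)] If $\epsilon=O(t)$, then
$\sup\{\|\beta-\beta^*\|_2:\beta\in\cA(\PP_N,\delta,\epsilon)\}=O_P(t)$.
\item[(b)] Suppose $\epsilon/t\to\tau\in[0,\infty)$. If $\tau=0$, set $\gamma=0$. If
$\tau>0$, assume that $\kappa$ is differentiable at $\beta^*$ and set
$\gamma=\tau L_*^{p-1}\nabla\kappa(\beta^*)$. Let $c_N=H^{-1}(S_N/t-\gamma)$. Then the
Hausdorff distance between
\[
\frac{\cA(\PP_N,\delta,\epsilon)-\beta^*}{t}\qquad\text{and}\qquad c_N+\cK
\]
tends to zero in probability.
\end{enumerate}
\end{theorem}

The center $c_N$ contains the usual sampling error and the shrinkage due to the regularizer.
The body $\cK$ is the contribution of the adversary, and it does not depend on $\epsilon$.
In the setting of (b), regularization therefore translates the reachable set without making
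it smaller. For $p\le1+1/q$, $\cK$ is a multiple of the $L_k$-centroid body \citep{LZ} of
$\Sigma^{-1}x$. Its shape is then determined by the predictors alone, and the transportation
norm enters only through the number $\kappa(\beta^*)$.

\subsection{Comparison with the Best Possible Bias}\label{optimal}

One might hope that a larger radius, or a radius chosen from the data, removes the excess
bias. The next result rules this out, since a single perturbation displaces the whole
regularization path.

\begin{col}\label{radius}
Suppose that $\beta^*$ does not minimize $\kappa$. There is $c>0$ such that, for every
sufficiently small $\delta$, some $\Q$ with $W_q(\Q,\PP)\le\delta$ satisfies
\[
\|\beta-\beta^*\|_2\ge c\,\Phi(\delta)
\qquad\text{for all }\epsilon>0\text{ and all }\beta\in\cS(\Q,\epsilon).
\]
\end{col}

For the $\ell_2$ and $\ell_\infty$ transportation norms the hypothesis is simply
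$\beta^*\ne0$. Some such hypothesis is needed, because for these norms the solution tends to
$0$ as $\epsilon\to\infty$, whatever the data.

The slow rate is caused by the estimator and is not inherent in the problem. To show this we
record a benchmark. It uses a classical estimator of Mallows type \citep[Chapter 6]{HRRS} and
a standard two-point argument.

\begin{lem}\label{bench}
Fix the law of $(x,e)$ and $M>0$. Let $T(\Q)$ minimize
$\E^\Q[\sqrt{1+(y-x'\beta)^2}/\max\{1,\|x\|_2\}]$. For small $\delta$,
$\|T(\Q)-\beta^*\|_2\le C\delta$ whenever $\|\beta^*\|_2\le M$ and $W_q(\Q,\PP)\le\delta$.
No function of $\Q$ has worst-case error $o(\delta)$ over the same range.
\end{lem}

When $q=p$, the condition $p>1+1/q$ reads $p^2>p+1$, that is, $p>\varphi$. Also
$1-1/\varphi=1/\varphi^2$. Theorem~\ref{main} and Corollary~\ref{radius} thus answer the
question of the introduction.

\begin{theorem}\label{golden}
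Let $q=p$, and suppose that $\beta^*$ does not minimize $\kappa$. As $\delta\to0$,
\[
\inf_{\epsilon\ge0}\ \sup_{\beta\in\cA(\PP,\delta,\epsilon)}\|\beta-\beta^*\|_2\ \asymp\
\begin{cases}
\delta^{p^2/(p+1)}, & 1\le p<\varphi,\\
\delta\,(\log(1/\delta))^{1/\varphi^2}, & p=\varphi,\\
\delta, & p>\varphi,
\end{cases}
\]
and $\epsilon=\delta$ attains this order. Hence the order-$p$ DRO estimator attains the
optimal order $\delta$ of Lemma~\ref{bench} if and only if $p>\varphi$.
\end{theorem}

\subsection{Perturbed Samples and Confidence Regions}\label{samples}

A Wasserstein ball around $\PP_N$ contains distributions that split the mass of a sample
point. The adversary does not need this freedom in order to reach the largest displacement in
any direction.

\begin{col}\label{data}
In the setting of Theorem~\ref{main}(b) with $N<\infty$, fix a unit vector $u$ and $\eta>0$.
With probability tending to one, there are points $\check z_1,\ldots,\check z_N$ with
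$\frac1N\sum_i\|\check z_i-z_i\|^q\le\delta^q$ such that every solution $\beta$ of
(\ref{intro}) computed from them satisfies
\[
u'(\beta-\beta^*-tc_N)\ge t\,(\sigma_\cK(u)-\eta).
\]
\end{col}

The same analysis shows how large a ball must be for its solutions to cover $\beta^*$.

\begin{col}\label{conf}
If $\sqrt N\,\Phi(\delta)\to a\in(0,\infty)$, then the probability that
$\beta^*\in\cA(\PP_N,\delta,0)$ tends to the mass that
$\mathcal N(0,\E[\psi(e)^2]\Sigma)$ assigns to $a\,\cC$.
\end{col}

The confidence radius thus has the familiar order $N^{-1/2}$ exactly when $p>1+1/q$. For
$p<1+1/q$ it has the smaller order $N^{-(q+1)/(2pq)}$.

\section{Examples}\label{s4}

We evaluate the constants in three cases. We measure the bias by
\[
B(\delta,\epsilon)=\sup\{(\beta-\beta^*)'\Sigma(\beta-\beta^*):
\beta\in\cA(\PP,\delta,\epsilon)\},
\]
the worst-case numerator of the relative risk used by \citet{CP}. When $\epsilon=o(t)$,
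Theorem~\ref{main} gives $B\sim t^2\max_{\omega\in\cK}\omega'\Sigma\omega$.

\subsection{Absolute loss, order-1 perturbations}
Here $k=2$, and $G(u)$ equals $2+u$ on $(-2,0)$ and vanishes outside $[-2,0]$. Hence $I=2$
and $\sigma_\cC(v)^2=8f(0)\kappa(\beta^*)\,v'\Sigma v$, which gives
\[
B(\delta,\delta)\sim\frac{2\kappa(\beta^*)}{f(0)}\,\delta .
\]
For $\beta\in\cS(\Q,\delta)$ and $W_1(\Q,\PP)\le\delta$, the standard DRO guarantee is
\[
L_\PP(\beta)\le L_\Q(\beta)+\delta\kappa(\beta)\le L_\Q(\beta^*)+\delta\kappa(\beta^*)
\le L_\PP(\beta^*)+2\delta\kappa(\beta^*).
\]
Since $L_\PP(\beta)-L_\PP(\beta^*)\sim f(0)(\beta-\beta^*)'\Sigma(\beta-\beta^*)$, this
guarantee is asymptotically attained, constant included, in {\em every} model satisfying our
assumptions. By Corollary~\ref{conf}, asymptotic coverage $1-\alpha$ is obtained at
\[
\delta=\frac{\chi^2_{d,1-\alpha}}{8f(0)\kappa(\beta^*)N},
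\]
where $\chi^2_{d,1-\alpha}$ is the chi-square quantile. By Corollary~\ref{data}, a total
displacement $\sum_i\|\check z_i-z_i\|$ that stays bounded as $N$ grows can shift the LAD
estimator by any fixed number of standard errors.

\subsection{Absolute loss, order-2 perturbations}
Now $k=3/2$ and $I=2^{5/2}/3$. For centered Gaussian predictors, and with $Z$ standard normal,
\[
B(\delta,\delta)\sim\Bigl(\frac{3\kappa(\beta^*)^2}{f(0)}\Bigr)^{2/3}
\bigl(\E|Z|^{3/2}\bigr)^{4/3}\,\delta^{4/3}.
\]

\subsection{Squared loss, order-2 perturbations}
For the Euclidean norm,
$\sigma_\cC(v)^2=\E[e^2]\|v\|_2^2+(1+\|\beta^*\|_2^2)\,v'\Sigma v$, so
\[
B(\delta,0)\sim\Bigl(1+\|\beta^*\|_2^2+\frac{\E[e^2]}{\lambda_{\min}(\Sigma)}\Bigr)\delta^2 .
\]
This agrees with the condition number of \citet{NK} for a scalar response. Against the same
order-$2$ adversary, the squared loss therefore has a bias of smaller order than the absolute
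loss.

\section{Conclusions}\label{s5}

The Wasserstein DRO regression estimator reacts at the optimal rate to perturbations from its
own ambiguity set exactly when the loss exponent exceeds the golden ratio. Below the threshold
the adversary gains by moving points near the regression plane, where the derivative of the
loss is steep, and the dual norm regularizer does not counteract this. The resistance of the
absolute loss to gross errors in the response is a separate property, which our results do
not contradict. Theorem~\ref{exact} is nonasymptotic and holds in every dimension. The
results of Section~\ref{s3} are for fixed dimension, and we have not treated a dimension that
grows with $N$.

\appendix
\section{Omitted Definitions and Proofs}\label{A}

\subsection{Score Sets and Standard Tools}

Let $\cU_\Q(\beta)=-\partial(L_\Q^p/p)(\beta)$. For $p>1$ this is the single vector
$\E^\Q[x\psi(\tb'z)]$. For $p=1$ it consists of the vectors $\E^\Q[x\xi(z)]$, where $\xi$ is
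measurable, $|\xi|\le1$, and $\xi(z)=\sgn(\tb'z)$ whenever $\tb'z\ne0$. In both cases its
support function is $v\mapsto\E^\Q F_v$, where
\[
F_v(z)=(v'x)\,\psi(\tb'z),
\]
with the convention that for $p=1$ a product $w\psi(0)$ means $|w|$.

Let $\cU(\beta)$ be the union of the sets $\cU_\Q(\beta)$ over the adversary's ball. The ball
is closed under mixtures, and
\begin{equation}\label{mix}
\theta\,\cU_{\Q_1}(\beta)+(1-\theta)\,\cU_{\Q_0}(\beta)
\subseteq\cU_{\theta\Q_1+(1-\theta)\Q_0}(\beta),\qquad 0\le\theta\le1 .
\end{equation}
So $\cU(\beta)$ is convex, with support function $\sup_\Q\E^\Q F_v$.

We use three standard results.

{\em Duality} \citep{BM,GK,ZYG}. Let $\phi(z,\Delta)$ be upper semicontinuous, with $\Delta$
in a finite-dimensional normed space and $\phi(\cdot,0)$ integrable under $\PP_0$. For
$\eta>0$,
\begin{equation}\label{dual}
\sup_{\E\|\Delta\|^q\le\eta^q}\E\,\phi(z,\Delta)=\inf_{\lambda\ge0}
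\Bigl\{\lambda\eta^q+\E^{\PP_0}\sup_\Delta\bigl[\phi(z,\Delta)-\lambda\|\Delta\|^q\bigr]\Bigr\},
\end{equation}
where the left supremum is over joint laws of $(z,\Delta)$ with $z\sim\PP_0$. Indeed, the left
side is concave and nondecreasing in $\eta^q$, and its Legendre transform is obtained by
maximizing separately for each $z$.

{\em Convexity lemma} \citep{Pollard}. If random convex functions on an open convex set
converge pointwise in probability to a finite deterministic function, then the convergence is
uniform on compact subsets, in probability.

{\em Shapley--Folkman lemma} \citep{Starr}. A point of $\sum_{i=1}^N\operatorname{conv}\cZ_i$,
with $\cZ_i\subset\R^n$, is a sum of points of the sets $\operatorname{conv}\cZ_i$ of which all
but at most $n$ lie in the sets $\cZ_i$ themselves.

\subsection{Proof of Theorem \ref{exact}}
\begin{proof}
Let $\rho$ be the right side of (\ref{Reps}). Taking $b=\beta$ and $\theta=1$ shows that
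$\rho\ge0$.

{\em Lower bound.} If $\beta\in\cS(\Q,\epsilon)$, convexity and optimality give
\[
L_\Q(b)-L_\Q(\beta)\ge DL_\Q(\beta;b-\beta)\ge-\epsilon D\kappa(\beta;b-\beta).
\]
Thus the numerator in (\ref{Reps}) is nonpositive when $L$ is replaced by $L_\Q$. The function
$z\mapsto\theta|\tb'z|-|\tilde b'z|$ is continuous and piecewise linear, with gradients among
$\pm\theta\tb\pm\tilde b$. The denominator in (\ref{Reps}) is therefore a Lipschitz constant
for it. This gives $W_1(\Q,\PP_0)\ge\rho$.

{\em Upper bound.} Suppose $\rho<\delta<\infty$. We must show that $\cU(\beta)$ meets
$\epsilon\,\partial\kappa(\beta)$. Fix $v\ne0$. For $\mu>0$ and $0\le\nu\le\mu$, take
$b=\beta-v/\mu$ and $\theta=\nu/\mu$ in the definition of $\rho$. Since
$\mu\tilde b=\bar v+\mu\tb$, we get
\begin{equation}\label{hom}
\E^{\PP_0}|(\bar v+\mu\tb)'z|-\nu L(\beta)+\epsilon D\kappa(\beta;-v)
\ge-\rho\max_\pm\|\bar v+(\mu\pm\nu)\tb\|_* .
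\end{equation}
By continuity, (\ref{hom}) also holds for $\mu=\nu=0$.

We now compute $F_v^\lambda(z)=\sup_{\check z}[F_v(\check z)-\lambda\|\check z-z\|]$. Let
$J_\lambda=\{m\ge0:\|\bar v+m\tb\|_*\le\lambda\}$. For either choice of sign, Lagrange duality
for one linear constraint gives
\[
\sup_{\pm\tb'\check z\ge0}\bigl[\pm\bar v'\check z-\lambda\|\check z-z\|\bigr]
=\inf_{m\in J_\lambda}\pm(\bar v+m\tb)'z ,
\]
and $F_v^\lambda(z)$ is the larger of these two quantities. If $J_\lambda$ is empty, then
$F_v^\lambda=+\infty$. Otherwise $J_\lambda=[\mu-\nu,\mu+\nu]$ with $0\le\nu\le\mu$, and
\[
F_v^\lambda(z)=|(\bar v+\mu\tb)'z|-\nu|\tb'z| .
\]
Both endpoints belong to $J_\lambda$, so (\ref{hom}) yields
$\E^{\PP_0}F_v^\lambda+\epsilon D\kappa(\beta;-v)\ge-\rho\lambda$. By (\ref{dual}),
\[
\sigma_{\cU(\beta)}(v)+\epsilon D\kappa(\beta;-v)
\ge(\delta-\rho)\min_{m\ge0}\|\bar v+m\tb\|_*>0 .
\]
The last inequality holds because $\bar v\neq0$ has last coordinate $0$ and $\tb$ has last
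coordinate $1$. Since $-D\kappa(\beta;-v)=\min_{g\in\partial\kappa(\beta)}g'v$, no $v\neq0$
separates the convex sets $\cU(\beta)$ and $\epsilon\,\partial\kappa(\beta)$. They therefore
intersect, and $R_\epsilon(\beta)\le\delta$. This proves (\ref{Reps}).

Finally, let $\epsilon=0$ and consider a pair $(b,\theta)$ with positive numerator. The
numerator is at most $\theta(L(\beta)-L(b))$. The function
$m\mapsto\max_\pm\|m\tilde b\pm\theta\tb\|_*$ is convex and even, hence nondecreasing for
$m\ge0$. So the denominator is at least $\theta\max_\pm\|\tilde b\pm\tb\|_*$. It follows that
$\theta=1$ is optimal, which proves (\ref{R0}).
\end{proof}

\subsection{The Limit of the Score Set}

From now on the adversary's ball is centered at $\PP_N$, and (\ref{regime}) holds.

\begin{lem}\label{score}
Fix $h\in\R^d$ and let $\beta=\beta^*+th$. Then
\[
\sup_{\|v\|_2=1}\bigl|\,t^{-1}\sigma_{\cU(\beta)}(v)-v'(S_N/t-Hh)-\sigma_\cC(v)\bigr|=o_P(1).
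\]
\end{lem}

\begin{proof}
By the convexity lemma it suffices to treat a fixed $v\ne0$. Write $w=v'x$ and
$r=\tb'z=e-tx'h$. Given $x$, the residual $r$ has a density bounded by $\sup f$. Hence
$r\ne0$ almost surely, and
\begin{equation}\label{neg}
\E\bigl[|r|^{-\alpha}\mid x\bigr]\le C_\alpha,\qquad 0\le\alpha<1 .
\end{equation}
For $p>1$, separating the cases $|s|\le|r|/2$ and $|s|>|r|/2$ gives
\begin{equation}\label{inc}
|\psi(r+s)-\psi(r)|\le C\bigl(|r|^{p-2}|s|+\mathbf 1_{\{p>2\}}|s|^{p-1}\bigr).
\end{equation}

{\em Step 1: the unperturbed score.} By symmetry of the noise,
$\E\psi(e-u)=-\int_0^um(s)\,ds$, where $m(s)=2f(s)$ for $p=1$ and
$m(s)=(p-1)\E|e-s|^{p-2}$ for $p>1$. The function $m$ grows at most polynomially and is
continuous at $0$. For $1<p<2$, both facts follow from the bound (\ref{neg}) applied to $e-s$,
which gives uniform integrability. By dominated convergence,
$\E[x\psi(r)]=-tHh+o(t)$. Also $\E\|x(\psi(r)-\psi(e))\|_2^2\to0$, so the sample mean of
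$x(\psi(r)-\psi(e))$ is within $o_P(N^{-1/2})=o_P(t)$ of its expectation. Thus
\[
\E_NF_v=v'(S_N-tHh)+o_P(t).
\]
It remains to prove that the gain $V=\sup_\Q\E^\Q F_v-\E_NF_v$ satisfies
$V/t\to\sigma_\cC(v)$ in probability. In (\ref{dual}) we will always write
$\lambda=\mu t/\delta^q$.

{\em Step 2: the case $p\le1+1/q$.} Here $p<2$ and $\delta=o(t)$. Write a perturbed point as
$z+\Delta$, with $\E\|\Delta\|^q\le\delta^q$, and let $s=\tb'\Delta$. Then
\begin{equation}\label{split}
|F_v(z+\Delta)-w\psi(r+s)|\le C\|\Delta\|\,|r+s|^{p-1},
\end{equation}
where the last factor is $1$ if $p=1$. By H\"older's inequality and $q\ge p$, the mean of the
right side is at most $C\delta(L_{\PP_N}(\beta)+\delta\kappa(\beta))^{p-1}=o_P(t)$, uniformly
over the ball.

We have $\E|s|^q\le(\kappa(\beta)\delta)^q$. Conversely, every such $s$ arises from
$\Delta=sz_0/\kappa(\beta)$, where $\|z_0\|=1$ and $\tb'z_0=\kappa(\beta)$. Applying
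(\ref{dual}) to the scalar $s$ gives
\begin{equation}\label{gain}
\frac Vt=\inf_{\mu\ge0}\Bigl\{\mu\kappa(\beta)^q+\frac{\E_N\Gamma_\lambda}{t}\Bigr\}+o_P(1),
\qquad
\Gamma_\lambda=\sup_s\bigl[w\psi(r+s)-w\psi(r)-\lambda|s|^q\bigr].
\end{equation}
Fix $\mu>0$. If $w=0$, then $\Gamma_\lambda=0$. Otherwise let $a=(|w|/\lambda)^{1/(q-p+1)}$.
Rescaling $s$ by $a\sgn(w)$ gives $\Gamma_\lambda=|w|a^{p-1}G(r\sgn(w)/a)$. Since
$|w|a^p=|w|^k\lambda^{1-k}$,
\begin{equation}\label{cond}
\E[\Gamma_\lambda\mid x]=|w|^k\lambda^{1-k}A(x),\qquad
A(x)=\int G(u)\,f\bigl(tx'h+au\sgn(w)\bigr)\,du .
\end{equation}

We need the behavior of $G$. It is nonnegative, and it is positive on an interval. It is
bounded because $|\psi(u+s)-\psi(u)|\le2|s|^{p-1}$. For $p=1$ it has compact support. For
$1<p<2$, (\ref{inc}) shows that only $s$ with $|s|^{q-1}\le C|u|^{p-2}$ matter in the
supremum defining $G$. As $|u|\to\infty$, uniformly for such $s$,
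\[
\psi(u+s)-\psi(u)=(1+o(1))(p-1)|u|^{p-2}s .
\]
Using $\sup_s[bs-|s|^q]=(q-1)(|b|/q)^{\bar q}$, we obtain
\begin{equation}\label{tail}
G(u)\sim(q-1)\Bigl(\frac{p-1}{q}\Bigr)^{\bar q}|u|^{-(2-p)\bar q}.
\end{equation}
The exponent $(2-p)\bar q$ exceeds $1$ if $p<1+1/q$, and equals $1$ if $p=1+1/q$.

Put $\ell=1$ in the first case and $\ell=\log(1/\delta)$ in the second, where $k=\bar q$. In
both cases $t=\delta^{q(k-1)/k}\ell^{1/k}$, so
\[
\lambda=\mu(\ell/\delta^q)^{1/k}\to\infty,\qquad \lambda^{1-k}\ell=\mu^{1-k}t .
\]
If $p<1+1/q$, then $G$ is integrable. Hence $A(x)\le C$, and $A(x)\to f(0)I$ by dominated
convergence.

If $p=1+1/q$, then (\ref{tail}) reads $G(u)\sim(q-1)q^{-2k}/|u|$. Fix $x$ and $\eta>0$. The
region $|u|>\eta/a$ contributes at most $C/\eta$ to $A(x)$, since $G\le Ca/\eta$ there and the
density factor integrates to $1/a$. On the remaining region the argument of $f$ eventually lies
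in $[-2\eta,2\eta]$, and the integral of $G$ is asymptotic to $2(q-1)q^{-2k}\log(1/a)$.
Moreover $\log(1/a)\sim q\ell/(q+1)$. Letting $\eta\to0$ gives $A(x)/\ell\to f(0)I$. The same
split with $\eta=1$ gives, for all $x$ with $w\ne0$,
\[
A(x)\le C\bigl(1+\log_+(1/a)\bigr)\le C\ell\bigl(1+\log_+(1/|w|)\bigr),
\]
so $|w|^kA(x)/\ell$ has an integrable majorant.

In both cases (\ref{cond}) now gives
$\E\Gamma_\lambda/t\to\mu^{1-k}f(0)I\,\E|w|^k$. Since $G^2$ is integrable, the same change of
variables gives
\begin{equation}\label{second}
\E\Gamma_\lambda^2\le C\,\E[w^2a^{2p-1}]\to0 .
\end{equation}
Hence $\E_N\Gamma_\lambda-\E\Gamma_\lambda=o_P(N^{-1/2})=o_P(t)$. The convex function of $\mu$
in (\ref{gain}) therefore converges in probability, at each $\mu>0$, to
\[
\mu\,\kappa(\beta^*)^q+\mu^{1-k}f(0)I\,\E|w|^k .
\]
This limit tends to infinity at both ends of $(0,\infty)$. By convexity and the convexity
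lemma, the infima converge as well. For $b_1,b_2>0$,
\begin{equation}\label{min}
\min_{\mu>0}\{\mu b_1+\mu^{1-k}b_2\}=k(k-1)^{\frac1k-1}\,b_1^{1-1/k}\,b_2^{1/k}.
\end{equation}
As $q(1-1/k)=pq/(q+1)$, the limit of $V/t$ is $\sigma_\cC(v)$.

{\em Step 3: the case $p>1+1/q$.} Now $t=\delta$, $q>1$ and $(2-p)\bar q<1$. Apply
(\ref{dual}) to $F_v$ itself and substitute $\Delta=\delta\zeta$. This gives
\[
\frac Vt=\inf_{\mu\ge0}\Bigl\{\mu+\frac{\E_N\Gamma_\lambda}{t}\Bigr\},\qquad\text{where now}
\quad\frac{\Gamma_\lambda}{t}=\sup_\zeta
\Bigl[\frac{F_v(z+\delta\zeta)-F_v(z)}{\delta}-\mu\|\zeta\|^q\Bigr].
\]
Fix $\mu>0$. By (\ref{inc}), for $\delta\le1$ the difference quotient is at most
\[
C\Bigl[\bigl(\|x\|_2|r|^{p-2}+|r|^{p-1}\bigr)\|\zeta\|
+\mathbf 1_{\{p>2\}}\|x\|_2\|\zeta\|^{p-1}+\delta^{p-1}\|\zeta\|^p\Bigr].
\]
By Young's inequality and $q\ge p$, for small $\delta$ the expression being maximized is at most
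\begin{equation}\label{dom}
C_\mu Y-\frac\mu2\|\zeta\|^q,\qquad
Y=1+\|x\|_2^q+\bigl(\|x\|_2|r|^{p-2}+|r|^{p-1}\bigr)^{\bar q}.
\end{equation}
By (\ref{neg}), Assumption~\ref{a1} and $(2-p)\bar q<1$, the variables $Y$ are bounded in
$L^{1+\eta}(\PP)$ for some $\eta>0$.

Fix $z$ with $e\ne0$. The value at $\zeta=0$ is $0$, so (\ref{dom}) confines the supremum to a
bounded set of $\zeta$. On that set the difference quotient converges uniformly to
$\zeta'X_v$, where $X_v=\psi(e)\bar v+(p-1)|e|^{p-2}w\tb^*$. Hence
\begin{equation}\label{L1}
\Gamma_\lambda/t\ \to\ \mu^{1-\bar q}(q-1)q^{-\bar q}\,\|X_v\|_*^{\bar q}
\end{equation}
almost surely. By uniform integrability the convergence also holds in $L^1(\PP)$. Markov's
inequality and the law of large numbers show that $\E_N\Gamma_\lambda/t$ converges in
probability to the expectation of the limit. The infima converge as in Step 2. Formula
(\ref{min}), with $\bar q$ in place of $k$, gives
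$V/t\to(\E\|X_v\|_*^{\bar q})^{1/\bar q}=\sigma_\cC(v)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Write $\langle u,v\rangle=u'Hv$, with norm $|\cdot|$. Then
$\sigma_\cC(v)=\max_{\omega\in\cK}\langle v,\omega\rangle$. Fix $h$ and let $\beta=\beta^*+th$.
Uniformly over the ball,
\[
|L_\Q(\beta)-L_*|\le\delta\kappa(\beta)+|L_{\PP_N}(\beta)-L_*|=o_P(1).
\]
When $L_\Q(\beta)>0$, the set $-\partial(L_\Q+\epsilon\kappa)(\beta)$ is a positive multiple of
\[
\cD_\Q(h)=t^{-1}\bigl[\cU_\Q(\beta)-\epsilon L_\Q(\beta)^{p-1}\partial\kappa(\beta)\bigr].
\]
Thus $\beta\in\cS(\Q,\epsilon)$ if and only if $0\in\cD_\Q(h)$. By monotonicity of the
subdifferential, any solution $\beta^*+th_\Q\in\cS(\Q,\epsilon)$ satisfies
\begin{equation}\label{mono}
(h_\Q-h)'\zeta\ge0\qquad\text{for all }\zeta\in\cD_\Q(h).
\end{equation}

We prove (b) first. Its hypotheses imply that all elements of
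$(\epsilon/t)L_\Q(\beta)^{p-1}\partial\kappa(\beta)$ equal $\gamma+o_P(1)$, uniformly in $\Q$.
By (\ref{regime}), $c_N=O_P(1)$, so it suffices to work on the event $|c_N|\le M$ for a fixed
$M$. Fix $0<\eta<1/2$. Choose $\theta\in(0,\eta)$ so small that $\eta\cK$ contains the ball of
radius $\theta$ about $0$ and
\begin{equation}\label{theta}
\theta+(\theta/\eta)(\operatorname{diam}\cK+2\eta)\le\eta/2 .
\end{equation}
Let $\mathcal G$ be a fixed finite $\theta$-net of the ball of radius
$M+\operatorname{diam}\cK+1$ about $0$. Lemma~\ref{score} holds simultaneously for all
$h\in\mathcal G$.

{\em Outer inclusion.} Combining (\ref{mono}) with Lemma~\ref{score} gives
\begin{equation}\label{test}
\max_{\omega\in\cK}\langle h_\Q-h,\ c_N+\omega-h\rangle\ge-o_P(1)\,|h_\Q-h|,
\end{equation}
uniformly over $h\in\mathcal G$, over $\Q$ and over solutions $h_\Q$. Suppose that $h_\Q$ is at
distance at least $3\eta$ from $c_N+\cK$. Let $\pi$ be its projection on this set, and let
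$n=(h_\Q-\pi)/|h_\Q-\pi|$. Pick $h\in\mathcal G$ within $\theta$ of $\pi+\eta n$. The unit
vector in the direction $h_\Q-h$ is then within $\theta/\eta$ of $n$. For every
$\omega\in\cK$, the projection inequality gives
\[
\langle n,c_N+\omega-h\rangle\le-\eta+\theta,\qquad\text{while}\qquad
|c_N+\omega-h|\le\operatorname{diam}\cK+2\eta .
\]
By (\ref{theta}), the left side of (\ref{test}) is at most $-\frac\eta2|h_\Q-h|$. Outside an
event of vanishing probability this is a contradiction. So every solution is within $3\eta$ of
$c_N+\cK$.

{\em Inner inclusion.} Call $h\in\mathcal G$ {\em interior} if $h-c_N\in(1-\eta)\cK$. For
interior $h$, Lemma~\ref{score} gives
\[
t^{-1}\sigma_{\cU(\beta)}(v)-v'\gamma=\sigma_\cC(v)-\langle v,h-c_N\rangle+o_P(1)
\ge\eta\,\sigma_\cC(v)+o_P(1)
\]
uniformly over unit vectors $v$. A convex subset of $\R^d$ has the same interior as its closure.
Hence there is a constant $\rho>0$ such that, outside an event of vanishing probability,
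\begin{equation}\label{ball}
\{\gamma+u:\|u\|_2\le\rho\}\subseteq t^{-1}\cU(\beta^*+th)\qquad\text{for every interior }h .
\end{equation}
Fix an interior $h$ and $g\in\partial\kappa(\beta)$. For a sufficiently small constant
$\alpha>0$, (\ref{ball}) eventually provides $\Q_+$ and $\Q_-$ in the adversary's ball with
$\epsilon(L_*^{p-1}\pm\alpha)g\in\cU_{\Q_\pm}(\beta)$. As $\Q$ runs through their mixtures,
(\ref{mix}) shows that $\epsilon mg\in\cU_\Q(\beta)$, where $m$ runs linearly from
$L_*^{p-1}-\alpha$ to $L_*^{p-1}+\alpha$. Meanwhile $L_\Q(\beta)^{p-1}$ varies continuously
and, with probability tending to one, stays inside that interval. By the intermediate value
theorem, $m=L_\Q(\beta)^{p-1}$ for some mixture. For this mixture $0\in\cD_\Q(h)$, so $\beta$
is reachable.

For each $\omega\in\cK$ there is a point of $\mathcal G$ within $\theta$ of
$c_N+(1-2\eta)\omega$. It is interior, and it lies within $\eta(1+2\operatorname{diam}\cK)$ of
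$c_N+\omega$. Since $\eta$ is arbitrary, (b) follows.

For (a), note that $\kappa$ is Lipschitz. So, with probability tending to one, the sets
$H^{-1}(\epsilon/t)L_\Q(\beta)^{p-1}\partial\kappa(\beta)$ lie in a fixed ball $\mathcal B$
about $0$, which does not depend on $h$ or $\Q$. Then (\ref{test}) holds with $\gamma=0$ and
with $\cK+\mathcal B$ in place of $\cK$. The outer inclusion argument for this body proves (a).
\end{proof}

\subsection{Proof of Corollary \ref{radius}}
\begin{proof}
Choose $b$ with $\kappa(b)<\kappa(\beta^*)$, and $\theta>0$ with $\theta(b-\beta^*)\in\cK$.
Apply Theorem~\ref{main}(b) with $N=\infty$ and $\epsilon=0$. It provides $\Q$ in the ball and
$\beta_0\in\cS(\Q,0)$ with $\beta_0=\beta^*+t\theta(b-\beta^*)+o(t)$. Since $\kappa$ is convex
and Lipschitz,
\[
\kappa(\beta_0)\le\kappa(\beta^*)-t\theta\bigl(\kappa(\beta^*)-\kappa(b)\bigr)+o(t).
\]
For any $\epsilon>0$ and $\beta\in\cS(\Q,\epsilon)$,
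\[
L_\Q(\beta)+\epsilon\kappa(\beta)\le L_\Q(\beta_0)+\epsilon\kappa(\beta_0)
\le L_\Q(\beta)+\epsilon\kappa(\beta_0),
\]
so $\kappa(\beta)\le\kappa(\beta_0)$. Hence $\kappa(\beta^*)-\kappa(\beta)$ is at least a fixed
positive multiple of $t$, and the Lipschitz property of $\kappa$ gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{bench}}
\begin{proof}
Let $\Lambda_\Q(\beta)$ be the convex objective that defines $T$. Its gradient is the
$\Q$-mean of
\[
-\frac{x}{\max\{1,\|x\|_2\}}\cdot\frac{\tb'z}{\sqrt{1+(\tb'z)^2}} .
\]
Both factors are bounded and Lipschitz in $z$, uniformly for $\|\beta\|_2\le M+1$. As
$W_1\le W_q$, we get $\|\nabla\Lambda_\Q-\nabla\Lambda_\PP\|_2\le C\delta$ for these $\beta$.
By symmetry of the noise, $\nabla\Lambda_\PP(\beta^*)=0$. The Hessian of $\Lambda_\PP$ at
$\beta^*+u$ does not depend on $\beta^*$, and it is continuous in $u$ and positive definite.
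Its eigenvalues are therefore at least some $c>0$ on $\|u\|_2\le1$. On this set,
\[
u'\nabla\Lambda_\Q(\beta^*+u)\ge c\|u\|_2^2-C\delta\|u\|_2 .
\]
The right side is positive when $\|u\|_2=2C\delta/c$. By convexity, minimizers exist and all of
them lie within this distance of $\beta^*$.

For the lower bound, couple the models with coefficients $0$ and $b$ by using the same
$(x,e)$. Their $W_q$ distance is at most $C\|b\|_2$. If $\|b\|_2=\delta/C$, one distribution is
an admissible observation under both models. Any estimate then errs by at least $\delta/(2C)$
under one of them.
\end{proof}

\subsection{Proof of Theorem \ref{golden}}
\begin{proof}
Take $N=\infty$. Since $\delta=O(t)$, the upper bound is Theorem~\ref{main}(a) with
$\epsilon=\delta$. The lower bound is Corollary~\ref{radius} for $\epsilon>0$, and
Theorem~\ref{main}(b) for $\epsilon=0$.
\end{proof}

\subsection{Proof of Corollary \ref{data}}
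\begin{proof}
Use the construction in the proof of Theorem~\ref{main}, with its parameters so small that some
interior $h\in\mathcal G$ satisfies $u'(h-c_N)\ge\sigma_\cK(u)-\eta/2$. Since $\mathcal G$ is
finite, the estimates below hold simultaneously for all its points. Let $\beta=\beta^*+th$ and
$r_i=\tb'z_i$. By (\ref{ball}), some $\Q$ in the ball has
$t(\gamma+\rho u)\in\cU_\Q(\beta)$.

Let $\cZ_i\subset\R^{1+d}$ be the set of pairs
\[
(b,m)=\bigl(\|\check z-z_i\|^q,\ \check x\,\xi-x_i\psi(r_i)\bigr),
\qquad\check z=(\check x,\check y)\in\R^{d+1}.
\]
Here $\xi=\psi(\tb'\check z)$, except that any $\xi\in[-1,1]$ is allowed when $p=1$ and
$\tb'\check z=0$. Condition an optimal coupling of $\PP_N$ and $\Q$ on the sample index. Its
cost and its change of score are then written as $\frac1N\sum_i(b_i,m_i)$ with
$(b_i,m_i)\in\operatorname{conv}\cZ_i$. By the Shapley--Folkman lemma we may assume that
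$(b_i,m_i)\in\cZ_i$ outside a set $\mathcal E$ of at most $d+1$ indices. Move each point with
$i\notin\mathcal E$ to the corresponding $\check z_i$, and leave the other points in place. The
cost is still at most $\delta^q$. Call the resulting empirical distribution $\check\Q$.

We claim that the discarded score $\frac1N\sum_{i\in\mathcal E}m_i$ is $o_P(t)$. Fix $v\neq0$
and $\mu>0$, and let $\lambda=\mu t/\delta^q$. For small $\delta$, every $(b,m)\in\cZ_i$
satisfies
\[
v'm\le\Gamma_\lambda(z_i)+C\lambda b+C\,\mathbf 1_{\{p\le1+1/q\}}(1+|r_i|^p),
\]
with $C$ independent of $\mu$. For $p>1+1/q$ this is the definition of $\Gamma_\lambda$. For
$p\le1+1/q$ it follows from (\ref{gain}) and (\ref{split}), because the right side of
(\ref{split}) is at most $C(1+|r_i|^p+\|\Delta\|^q)$ and $\lambda\to\infty$. The inequality is
affine in $(b,m)$, so it extends to $\operatorname{conv}\cZ_i$.

We have $\max_i\Gamma_\lambda(z_i)=o_P(Nt)$, by (\ref{second}) in the first regime and by the
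$L^1$ convergence in (\ref{L1}) in the second. Also $\max_i(1+|r_i|^p)=o_P(\sqrt N)=o_P(Nt)$.
Therefore $\frac1N\sum_{i\in\mathcal E}v'm_i\le C\mu t+o_P(t)$. Taking $\mu$ arbitrarily small,
and letting $v$ range over the signed coordinate vectors, proves the claim.

It follows that $\cD_{\check\Q}(h)$ contains a vector $\rho u+o_P(1)$. By
Theorem~\ref{main}(a), all solutions $h_{\check\Q}$ are $O_P(1)$. So (\ref{mono}) gives
$u'(h_{\check\Q}-h)\ge-o_P(1)$ for all of them, which proves the corollary.
\end{proof}

\subsection{Proof of Corollary \ref{conf}}
\begin{proof}
We have $\beta^*\in\cA(\PP_N,\delta,0)$ if and only if $0\in\cU(\beta^*)$. Fix $0<\eta<1$ and
apply Lemma~\ref{score} with $h=0$. Outside an event of vanishing probability,
$-S_N/t\in(1-\eta)\cC$ implies $0\in\cU(\beta^*)$, which in turn implies
$-S_N/t\in(1+\eta)\cC$. By the central limit theorem, $-\sqrt NS_N$ converges in law to
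$\mathcal N(0,\E[\psi(e)^2]\Sigma)$. This law gives no mass to the boundary of a convex body.
Letting $\eta\to0$ completes the proof.
\end{proof}

\end{document}
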